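# Spectral Statistics Forced by Perturbative Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ergodic system in the unitary class, perturbation theory describes the level density as a Gaussian field whose structure factor is an unending ramp. We prove that this description, imposed at all times but only as an upper bound, fixes the exact statistics of a discrete spectrum in the following cases. We assume that no level is pinned to a fixed energy. The sine process is the only stationary spectrum of unit density whose exponential moments obey the bound, and no nonempty spectrum obeys it with a smaller slope. If the bound is imposed on mean squares of sums of ratios of spectral determinants, stationarity is not needed and we find all solutions. They are determinantal, with kernel $\sin\pi[N(x)-N(y)]/\pi(x-y)$, where $N$ is the mean staircase. If the latter bound holds conditionally on slow variables, an exact form of the Andreev–Altshuler relation follows. The bounds are hypotheses; we do not derive them for a disordered grain.

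---

The levels of a chaotic system without time-reversal symmetry are expected to follow the sine process. In units of the mean spacing, this is the determinantal process with kernel $\sin\pi(x-y)/\pi(x-y)$. Its connected two-level correlator at separation $s\ne0$ is
$$R(s)=-\frac1{2\pi^2s^2}+\frac{\cos2\pi s}{2\pi^2s^2}.$$
The first term comes from perturbation theory, or from the diagonal approximation for periodic orbits [2]. It gives the ramp $S(\tau)=|\tau|$ in the structure factor, with time normalized so that the Heisenberg time is $\tau=1$. The second term stops the ramp at $\tau=1$, and the perturbative expansion misses it [3].

Andreev and Altshuler [1] traced the second term to an additional stationary point of the supersymmetric $\sigma$-model. For a metallic grain with nonzero diffusion eigenvalues $\epsilon_\mu$ they obtained
$$R_{\rm p}=-\frac1{2\pi^2s^2}-\frac{(\ln P)''}{4\pi^2},\qquad R_{\rm osc}=\frac{\cos2\pi s}{2\pi^2s^2}\,P,\qquad P(s)=\prod_\mu\Big(1+\frac{s^2}{\epsilon_\mu^2}\Big)^{-1}.\tag{1}$$
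The perturbative part thus determines the oscillatory part, and they suggested that this holds for chaotic systems in general. We ask whether such a link can be proved with no model at all, from perturbative information and the discreteness of the spectrum.

Semiclassical derivations obtain the oscillations by imposing a quantization condition [4] or the reality of the spectral determinant [5] on truncated orbit sums. These arguments are heuristic. There is also a rigorous obstruction: a process on a half-integer lattice has the same correlations as the sine process at all times below the Heisenberg time [6]. The sine process has been characterized as the minimizer of the log-gas free energy [7] and as the solution of the loop equations [8], but both characterizations use the microscopic interaction between levels.

Here we use the perturbative answer at all times, including those where it is wrong, but only as an inequality. This turns out to be enough.

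A *spectrum* $X$ is a random, locally finite collection of real levels $x_j$, counted with multiplicity. A level is *pinned* at $x$ if ${\rm Prob}(x\in X)>0$. We write $X(f)=\sum_jf(x_j)$ and use $\langle\cdot\rangle$ for the average. Perturbation theory treats $X(f)$ as Gaussian with variance $2Q(f)$, where
$$Q(f)=\int_0^\infty\tau|\hat f(\tau)|^2d\tau=\frac1{8\pi^2}\iint\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy\tag{2}$$
and $\hat f(\tau)=\int f(x)e^{-2\pi i\tau x}dx$. Our first bound, with slope $\gamma\ge0$, is
$$\langle e^{X(f)}\rangle\le\exp\Big(\int f\,d\rho+\gamma\,Q(f)\Big)\qquad\text{for all real }f\in C_c^\infty(\mathbb R).\tag{3}$$
Here $\rho$ is a locally finite measure. Replacing $f$ by $tf$ with $t\to\pm0$ shows that $\rho$ is the mean density. Let $\Delta$ denote the Vandermonde determinant.

**Theorem 1.** *Let $X$ be a spectrum with no pinned level.*

*(a) If $X$ obeys (3) and is not almost surely empty, then $\gamma\ge1$.*

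*(b) If $X$ is stationary with unit density, it obeys (3) with $\gamma=1$ if and only if it is the sine process.*

*(c) If $X$ has exactly $M\ge1$ levels, it obeys (3) with $\gamma=1$ if and only if their joint density is proportional to*
$$\Delta(x)^2\prod_{j=1}^M|E(x_j)|^{-2},\tag{4}$$
*where $E$ is a polynomial of degree $M$ with all zeros in the open lower half-plane.*

In the sense of (3), the unitary ensemble is therefore as rigid as a random spectrum can be. Among stationary spectra it alone attains the limit.

For infinite spectra with arbitrary mean density we use the generating function of the $\sigma$-model. A *spectral determinant* is a random entire function $\xi\not\equiv0$ that is a locally uniform limit of real polynomials with only real zeros. Its zeros form a spectrum. Examples are $\det(z-H)$ and the canonical product of any spectrum with $\sum_j(1+x_j^2)^{-1}<\infty$.

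Fix distinct points $c_1,\dots,c_n$ in the upper half-plane $\mathbb C_+$. For $a,b\in\mathbb C_+^n$ put
$$K(a,b)=\Big\langle\prod_{k=1}^n\frac{\xi(a_k)\,\overline{\xi(b_k)}}{|\xi(c_k)|^2}\Big\rangle.\tag{5}$$
Perturbation theory replaces $\ln\xi$ on $\mathbb C_+$ by a Gaussian analytic field, defined up to a constant, with mean $\ln E$ and covariance $-\ln(z-\bar w)$. This gives the contribution of the usual stationary point,
$$K_{\rm p}(a,b)=\prod_k\frac{E(a_k)\overline{E(b_k)}}{|E(c_k)|^2}\ \prod_{k,l}\frac{(a_k-\bar c_l)(c_k-\bar b_l)}{(a_k-\bar b_l)(c_k-\bar c_l)}.\tag{6}$$
Our second bound is that, for some zero-free analytic function $E$ on $\mathbb C_+$,
$$K\preceq K_{\rm p}\quad\text{on }\mathbb C_+^n,\qquad\text{for all }n\text{ and }c.\tag{7}$$
This means that $K$ is finite and $K_{\rm p}-K$ is a positive semidefinite kernel. Equivalently, no finite linear combination of the ratios $\prod_k\xi(a_k)/\xi(c_k)$ has a mean square above its perturbative value.

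Write $E^*(z)=\overline{E(\bar z)}$. Let $\mathcal P$ be the class of entire functions with no zeros in the closed upper half-plane such that, for $y>0$, $|E(x+iy)|$ is nondecreasing in $y$ and is at least $|E(x-iy)|$. This is the Pólya class with real zeros excluded. It contains $e^{-i\pi z}$ and the polynomials in (4).

**Theorem 2.** *Let $\xi$ be a spectral determinant with no pinned level that obeys (7). Then $E$ extends to a function in $\mathcal P$. On the real axis $E=|E|e^{-i\pi N}$, where $N'$ is the mean density. For nonreal $b_1,\dots,b_n$, no two of them equal or conjugate,*
$$\Big\langle\prod_{k=1}^n\frac{\xi(a_k)}{\xi(b_k)}\Big\rangle=\frac{\det\big[Z(a_k,b_l)/(a_k-b_l)\big]}{\det\big[1/(a_k-b_l)\big]},\qquad Z(a,b)=\begin{cases}E(a)/E(b),&{\rm Im}\,b>0,\\E^*(a)/E^*(b),&{\rm Im}\,b<0.\end{cases}\tag{8}$$
*The levels are simple and form the determinantal process with kernel*
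$$\frac{\sin\pi[N(x)-N(y)]}{\pi(x-y)}.\tag{9}$$
*Conversely, every $E\in\mathcal P$ arises from such a $\xi$.*

For $n=2$ and $b_1,b_2$ in opposite half-planes, the numerator of (8) has two terms. They are the contributions of the two stationary points of Ref. [1], although only the first enters the hypothesis.

A finite conductance brings in slow modes, and we can allow for them by conditioning. Averaging the two-level function of (9) gives the following.

**Corollary.** *Suppose that the hypotheses of Theorem 2 hold conditionally on some random variables, and let $N$ be the conditional mean staircase. Then the density of pairs of levels at $x$ and $y$, with $s=x-y\ne0$, is*
$$\langle N'(x)N'(y)\rangle-\frac1{2\pi^2s^2}+\frac{\langle\cos2\pi[N(x)-N(y)]\rangle}{2\pi^2s^2}.\tag{10}$$

Suppose that $N'$ is stationary, with mean one and finite variance. Let $V(s)$ be the variance of $N(x)-N(y)$ and set $P=e^{-2\pi^2V}$. The first term of (10) is $1+V''/2$, so the first two terms are exactly $1+R_{\rm p}$. The last term reduces to $R_{\rm osc}$ when $N(x)-N(y)$ becomes Gaussian. This limit is realized in point 2 below.

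The sufficiency of the conditions in Theorem 1(b,c) is classical [9,10]. The processes (9) are those associated with de Branges spaces [11,12]. Formulas like (8), and the passage from them to correlation functions, are known for orthogonal polynomial ensembles [13]. The new statements are that the slope cannot be lowered and that the inequalities admit no other solutions in the cases above.

We begin the proofs with Theorem 1. The idea is to apply (3) to functions with a sharp logarithmic peak at each level. At $\gamma=1$ the powers of the peak width cancel, and (3) becomes a bound on the joint density of the levels.

To cut off a smooth function $f$, take $\chi\in C_c^\infty$ with $0\le\chi\le1$. Expanding the square in (2) gives
$$8\pi^2Q(\chi f)=\iint\chi(x)\chi(y)\frac{(f(x)-f(y))^2}{(x-y)^2}\,dx\,dy+2\int\chi f^2\,\mathcal L\chi,\tag{11}$$
where $\mathcal L\chi(x)={\rm p.v.}\int(\chi(x)-\chi(y))(x-y)^{-2}dy$.

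*Proof of Theorem 1(a).* Let $g_\delta(t)=\ln[(t^2+1)/(t^2+\delta^2)]$ with $0<\delta<1$. Its Fourier transform is $(e^{-2\pi\delta|\tau|}-e^{-2\pi|\tau|})/|\tau|$, so $Q(g_\delta)=\ln[(1+\delta)^2/4\delta]$. Fix $\chi$ equal to one on $[-1,1]$, and put $f(t)=(\chi g_\delta)(t-x)$. By (11),
$$Q(f)\le\ln(1/\delta)+O(1).$$
We have $0\le f\le2\ln(1/\delta)$, and $f$ stays bounded away from $x$ as $\delta\to0$. Since $\rho$ has no atoms, $\int f\,d\rho=o(\ln(1/\delta))$, uniformly for bounded $x$. Finally, $e^f\ge1/2\delta^2$ on $[x-\delta,x+\delta]$. Markov's inequality gives
$${\rm Prob}(\text{at least }k\text{ levels in }[x-\delta,x+\delta])\le\delta^{2k-\gamma-o(1)}.\tag{12}$$
Cover a bounded interval by $O(1/\delta)$ such intervals. If $\gamma<1$, the case $k=1$ shows that $X$ is almost surely empty. ∎

The case $k=2$ of (12) shows that the levels are simple when $\gamma=1$.

The other two parts use two facts about the unit circle. Let $dz$ be normalized Haar measure on $n$-tuples of its points, and let ${\rm CUE}_n=|\Delta(z)|^2dz/n!$. For a real function with Fourier coefficients $f_m$, put $Q_\circ(f)=\sum_{m\ge1}m|f_m|^2$. For $r<1$ define
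$$f_{r,z}(\zeta)=-\sum_{k=1}^n\ln|1-r\bar z_k\zeta|^2 .$$
This function has mean zero, and summing its Fourier series gives
$$e^{Q_\circ(f_{r,z})}=\prod_{k,l}(1-r^2z_k\bar z_l)^{-1}.\tag{13}$$

**Lemma 1.** *Let $J$ be a finite symmetric measure on $n$-tuples of distinct points of the circle. Suppose that for all $z$ and $r$*
$$\int e^{\sum_jf_{r,z}(\zeta_j)}J(d\zeta)\le W_r(z)\,e^{Q_\circ(f_{r,z})},$$
*where the symmetric functions $W_r$ tend to $W$ in $L^1(dz)$ as $r\uparrow1$. Then $J\le W\cdot{\rm CUE}_n$.*

*Proof.* Let $\phi\ge0$ be continuous and symmetric, and let it vanish near tuples with a repeated point. Multiply by $(1-r^2)^n\phi(z)$ and integrate over $z$. By (13), the right side tends to $\int\phi W|\Delta|^{-2}dz$.

On the left, fix $\zeta$. Near each of the $n!$ permutations of $\zeta$, the integrand is a product of $n$ Poisson kernels and a continuous factor whose limiting value there is $\phi(\zeta)|\Delta(\zeta)|^{-4}$. Fatou's lemma gives
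$$n!\int\phi\,|\Delta|^{-4}dJ\le\int\phi\,W|\Delta|^{-2}dz .$$
Since $\phi$ is arbitrary, the lemma follows. ∎

**Lemma 2** [9,10]. *Let $T(z)=\sum_{m\ge1}t_mz^m$ with $\sum m|t_m|^2<\infty$. Then*
$$\int\prod_j|e^{T(z_j)}|^2\,d\,{\rm CUE}_n\le\exp\sum_mm|t_m|^2,$$
*with equality if and only if $e^{-T}$ is a polynomial of degree at most $n$.*

*Proof.* The Cauchy identity gives $\prod_je^{T(z_j)}=\sum_\lambda s_\lambda[t]\,s_\lambda(z)$, where $s_\lambda[t]$ is the Schur function with power sums $mt_m$. The right side of the inequality equals $\sum_\lambda|s_\lambda[t]|^2$. By orthogonality of characters, the left side is the same sum restricted to partitions with at most $n$ rows.

For single columns, the $s_\lambda[t]$ are, up to sign, the Taylor coefficients of $e^{-T}$. Equality forces them to vanish beyond degree $n$. If they do, the $mt_m$ are power sums of $n$ numbers, and every $s_\lambda[t]$ with more than $n$ rows vanishes. ∎

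*Proof of Theorem 1(c).* Map the line to the circle by $z=(x-i)/(x+i)$, which turns $Q$ into $Q_\circ$. With $E(x)=(x+i)^Mq(z)$, the laws (4) become
$${\rm const}\cdot\prod_j|q(z_j)|^{-2}\,{\rm CUE}_M,$$
where $q$ is a polynomial of degree at most $M$ with no zeros in the closed disk.

For such a law, normalize $q(0)=1$ and write $q=e^{-T}$. Apply the equality in Lemma 2 to $T$, and the inequality to $T+\sum_{m\ge1}f_mz^m$. The quotient gives $\langle e^{X(f)}\rangle\le e^{\ell(f)+Q_\circ(f)}$ with $\ell$ linear. As after (3), $\ell$ must be the mean, so (3) holds.

Conversely, assume (3) with $\gamma=1$. Constants may be added to $f$, because the number of levels is fixed. A smooth function vanishing at $z=1$ is a limit, uniformly and in $Q_\circ$, of smooth functions vanishing near $z=1$. Hence (3) holds for all smooth real $f$ on the circle. Put
$$t_m=\frac1m\int\bar\zeta^m\,d\rho(\zeta),\qquad U(z)={\rm Re}\,T(z)=-\int\ln|1-z\bar\zeta|\,d\rho(\zeta).$$
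The function $e^{2U}$ is integrable on the circle. Indeed, $\rho$ has no atoms, so near any point $U$ is a bounded function plus the potential of a mass at most $1/4$, and Jensen's inequality applies. Moreover $e^{2U(rz)}\le r^{-M}e^{2U(z)}$, because $|1-rw|^2\ge r|1-w|^2$ for $|w|=1$.

Let $h=-2\,{\rm Re}\sum_{m\le m_0}t_mz^m$ and $\sigma=\sum_{m\le m_0}m|t_m|^2$. Then $\int h\,d\rho+Q_\circ(h)=-\sigma$. Applying (3) to $f_{r,z}+h$ gives the hypothesis of Lemma 1, with $J$ equal to $e^{\sum_jh(\zeta_j)}$ times the law of $X$, and
$$W_r(z)=\exp\Big(-\sigma+\sum_k[2U(rz_k)+h(rz_k)]\Big).$$
Therefore
$${\rm law}(X)\le e^{-\sigma}\prod_k|e^{T(z_k)}|^2\ {\rm CUE}_M .$$
Let $m_0\to\infty$. The left side has mass one, so $\sum m|t_m|^2<\infty$. By Lemma 2 the limiting right side has mass at most one. The two measures are thus equal, and $q=e^{-T}$ is a polynomial of degree at most $M$.

This polynomial has no zeros in the open disk. It has none on the circle either, since $q'/q=-T'$ is square integrable over the disk. ∎

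*Proof of Theorem 1(b).* Put ${\rm CUE}_n$ on a circle of length $n$, apply Lemma 2, and let $n\to\infty$. Then $Q_\circ(f)\to Q(f)$, and Fatou's lemma shows that the sine process obeys (3).

For the converse we compare a long stretch of $X$ with the CUE. Fix $\varepsilon\in(0,1/2)$. The constants $C$ below may depend on $\varepsilon$ but not on the large parameter $L$. Choose $\chi$ supported in $[0,L]$ and equal to one on $[\varepsilon,L-\varepsilon]$, with $|\chi''|\le C$. On $[0,L]$ we have
$$|\mathcal L\chi|\le Cw,\qquad w(x)=\frac1{1+x}+\frac1{1+L-x}.$$
Identify $[0,L]$ with the circle by $x\mapsto e^{2\pi ix/L}$. For an $L$-periodic $f$, the double integral in (2) taken over $[0,L]\times\mathbb R$ equals $8\pi^2Q_\circ(f)$. If $f$ has mean zero, then $\int\chi f=-\int_0^L(1-\chi)f\le2+2\int_0^Lwf^2$. With (11) this gives
$$\int\chi f+Q(\chi f)\le Q_\circ(f)+2+C\int_0^Lwf^2.$$

Let $J_n$ be the law of the levels in $[0,L]$, restricted to the event that there are $n$ of them and that none is within $\varepsilon$ of an end. Apply (3) to $\chi f_{r,z}$. As $r\uparrow1$, $f_{r,z}\to f_{1,z}$ in $L^2$, with norms bounded uniformly in $r$ and $z$. Lemma 1 therefore yields
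$$J_n\le\exp\Big(2+C\int_0^Lwf_{1,z}^2\Big)\,{\rm CUE}_n .\tag{14}$$

We next show that this exponent is typically much smaller than $L$. Let $D(x)$ be the number of levels in $(0,x]$ minus $nx/L$. When $z$ is the configuration of these levels, the Fourier coefficients of $f_{1,z}$ are $2\pi i\,{\rm sgn}(m)D_m$. The conjugate function is bounded on $L^4$ by the theorem of M. Riesz, so
$$\int_0^Lwf_{1,z}^2\le\|w\|_2\|f_{1,z}\|_4^2\le C\|D\|_4^2 .$$
The indicator of $(0,x]$ lies between two smooth functions with integrals $x+O(1)$ and with $Q=O(\ln L)$. By (3) the corresponding statistics are sub-Gaussian. It follows that $\langle(n-L)^4\rangle\le C\ln^2L$ and $\langle\|D\|_4^4\rangle\le CL\ln^2L$.

Let $\mathcal G$ be the event that $|n-L|\le L^{1/2}$, that $\|D\|_4^2\le L^{3/4}$, and that no level of $[0,L]$ is within $\varepsilon$ of an end. Its probability is at least $1-2\varepsilon-o(1)$. By (14), every event $\mathcal A$ concerning the levels in $[0,L]$ satisfies
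$${\rm Prob}(\mathcal A\cap\mathcal G)\le e^{CL^{3/4}}\sum_{|n-L|\le\sqrt L}{\rm CUE}_n(\mathcal A).\tag{15}$$

Now fix a continuous $h\ge0$ supported in $[0,\ell]$. Let $\lambda$ be the value of $\langle e^{-X(h)}\rangle$ for the sine process, and put
$$\Phi=\frac1L\int_0^{L-\ell}\exp\Big(-\sum_jh(x_j-t)\Big)dt .$$
The CUE kernels converge locally uniformly to the sine kernel. So the ${\rm CUE}_n$ mean of $\Phi$ tends to $\lambda$, uniformly over the $n$ in (15). Adding or removing a level changes $\Phi$ by at most $\ell/L$.

We use the following theorem of Pemantle and Peres [14]. Consider a determinantal process with Hermitian kernel and with $n$ points on average. If a functional changes by at most one when a point is added or removed, it deviates from its mean by $a$ or more with probability at most $5\exp[-a^2/16(a+2n)]$.

The event $|\Phi-\lambda|>2\varepsilon$ thus has ${\rm CUE}_n$ probability at most $5e^{-cL}$, with $c>0$. By (15), its probability for $X$ is at most $2\varepsilon+o(1)$. Since $0\le\Phi\le1$, and $\langle\Phi\rangle\to\langle e^{-X(h)}\rangle$ by stationarity, we get $|\langle e^{-X(h)}\rangle-\lambda|\le4\varepsilon$. As $\varepsilon$ is arbitrary, $X$ has the Laplace functional of the sine process. ∎

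Theorem 2 rests on a different mechanism. The reality of $\xi$ improves (7) to a sharper inequality. The sharper inequality is saturated at $2^n$ reflected points, and saturation determines the generating function.

We use three standard facts about positive semidefinite kernels.

(i) A kernel that vanishes at $(b,b)$ vanishes at $(a,b)$ for all $a$.

(ii) $K_1\preceq K_2$ if and only if the reproducing kernel Hilbert space of $K_1$ is contained in that of $K_2$ and the inclusion does not increase norms [15].

(iii) A kernel that is entire in $(a,\bar b)$ and positive semidefinite on an open set is so everywhere. Indeed, its matrix of Taylor coefficients is positive semidefinite.

We also use two properties of limits of real polynomials with real zeros. The modulus $|\xi(x+iy)|$ is even in $y$ and nondecreasing in $|y|$. For $G=\xi'/\xi$ and $y>0$,
$$-{\rm Im}\,G(x+iy)=Ay+\sum_j\frac y{(x-x_j)^2+y^2},\qquad A\ge0 .\tag{16}$$

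*Proof of Theorem 2.* We first identify $E$. By the monotonicity just stated and by (7), the mean square of $\prod_k\xi(a_k)/\xi(c_k)$ is locally bounded on all of $\mathbb C^n$. So $K$ is entire in $(a,\bar b)$.

Since $K(c,c)=K_{\rm p}(c,c)=1$, fact (i) with $n=1$ gives
$$\langle\xi(a)/\xi(c)\rangle=E(a)/E(c).$$
Thus $E$ is entire, and $E'/E=\langle G\rangle$ on $\mathbb C_+$. By (16), $|E(x+iy)|$ is nondecreasing in $y>0$. Stieltjes inversion shows that real zeros of $E$ are exactly the atoms of the mean density, that is, the pinned levels. There are none, so the mean density is $-\pi^{-1}{\rm Im}(E'/E)=N'$.

Next we rewrite (7) in terms of the Hardy space $H^2$ of $\mathbb C_+$. Put
$$F(z)=E(z)\prod_l(z-\bar c_l),\qquad k_+(a,b)=\frac{F(a)\overline{F(b)}}{2\pi i(\bar b-a)} .$$
By the Cauchy determinant formula,
$$\Delta(a)\overline{\Delta(b)}\,K_{\rm p}(a,b)=C_0\det[k_+(a_k,b_l)],$$
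where $C_0>0$ is fixed by $|\Delta(c)|^2=C_0\det[k_+(c_k,c_l)]$. Set $\tilde K=C_0^{-1}\Delta(a)\overline{\Delta(b)}K$. Then (7) implies $\tilde K\preceq\det k_+$.

The kernel $\det k_+$ reproduces the space $\mathcal H_+$ of antisymmetric functions $g$ for which $u=g/\prod_kF(a_k)$ belongs to $(H^2)^{\otimes n}$. The norm is $\|g\|^2=\frac1{n!}\int_{\mathbb R^n}|u|^2$. Let $\mathcal H$ be the space of entire functions reproduced by $\tilde K$. By (ii), restriction to $\mathbb C_+^n$ maps $\mathcal H$ into $\mathcal H_+$ without increasing norms.

Now reality enters. Since $\xi=\xi^*$, we have $\tilde K(\bar a,\bar b)=\overline{\tilde K(a,b)}$. The reflection $g^*(a)=\overline{g(\bar a)}$ therefore preserves $\mathcal H$.

For $n=1$ the space $\mathcal H$ contains $E$, and so it contains $E^*$. Hence $E^*/E\in(z-\bar c)H^2$. This function has modulus one on $\mathbb R$, so Smirnov's maximum principle gives $|E^*|\le|E|$ on $\mathbb C_+$. This proves that $E\in\mathcal P$.

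For general $n$ it follows that $\Theta=F^*/F$ is inner. If $g\in\mathcal H$, then both $g$ and $g^*$ lie in $\mathcal H_+$. The boundary function $u$ therefore lies, in each variable, in
$$H^2\cap\Theta\overline{H^2}=H^2\ominus\Theta H^2 .$$
The space $F\cdot(H^2\ominus\Theta H^2)$ has the kernel
$$k(a,b)=\frac{F(a)\overline{F(b)}-F^*(a)\overline{F^*(b)}}{2\pi i(\bar b-a)},\tag{17}$$
which is entire in $(a,\bar b)$. Facts (ii) and (iii) give the improved bound
$$\tilde K\preceq\det[k(a_k,b_l)]\qquad\text{on all of }\mathbb C^n .\tag{18}$$

We claim that (18) is saturated at every point $b$ with $b_l\in\{c_l,\bar c_l\}$. At such a point $K(b,b)=1$. Let $I$ be the set of indices with $b_l=c_l$, and let $I'$ be its complement. Since $F^*(c_l)=F(\bar c_l)=0$, the matrix $k(b_k,b_l)$ is block diagonal. Its determinant is $d(I)d(I')$, where
$$d(I)=\det[k_+(c_k,c_l)]_{k,l\in I}=\prod_{k\in I}\frac{|F(c_k)|^2}{4\pi\,{\rm Im}\,c_k}\prod_{\substack{k<l\\k,l\in I}}\frac{|c_k-c_l|^2}{|c_k-\bar c_l|^2}.$$
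Consequently
$$\frac{d(I)\,d(I')}{d(I\cup I')}=\prod_{k\in I,\ l\in I'}\frac{|c_k-\bar c_l|^2}{|c_k-c_l|^2}=\frac{|\Delta(b)|^2}{|\Delta(c)|^2}.$$
Thus $\det[k(b_k,b_l)]=C_0^{-1}|\Delta(b)|^2=\tilde K(b,b)$, as claimed. By (i),
$$\tilde K(a,b)=\det[k(a_k,b_l)]\qquad\text{for all }a\in\mathbb C^n .\tag{19}$$

For these $b$, the function $K(a,b)$ is the left side of (8). The functions $k(\cdot,b_l)$ with $l\in I$ span the products of $E(a)\prod_{j\in I'}(a-b_j)$ with polynomials of degree less than $|I|$. The same holds with $I$ and $I'$ exchanged and $E^*$ in place of $E$. After column operations, the right side of (19) is therefore a constant, independent of $a$, times
$$\det\Big[Z(a_k,b_l)\prod_{j\ne l}(a_k-b_j)\Big].$$
The same determinant without $Z$ is a constant times $\Delta(a)$. This proves (8) up to a constant factor, which equals one because both sides tend to one as $a\to b$.

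We turn to the levels. By (7) with $n=1$, $\langle|\xi(i)/\xi(x+iy)|^2\rangle\le C/y$ for bounded $x$ and small $y$. Near a multiple zero, the integral of $|\xi(i)/\xi(x+iy)|^2$ over $x$ grows at least as $y^{-3}$. By Fatou's lemma the levels are almost surely simple.

Multiply (8) by its denominator, and take the constant term of the Laurent series in each $a_k$ at $b_k$. On the left, the factors $\xi(b_k)/\xi(b_l)$ cancel from the determinant. We obtain
$$\Big\langle\det\Big[\delta_{kl}G(b_k)+\frac{1-\delta_{kl}}{b_k-b_l}\Big]\Big\rangle=\det\Big[\delta_{kl}\,\partial_aZ(a,b_l)\big|_{a=b_l}+(1-\delta_{kl})\frac{Z(b_k,b_l)}{b_k-b_l}\Big].\tag{20}$$
The left side is $\langle\prod_kG(b_k)\rangle$ plus averages of shorter products, each multiplied by a rational function of the remaining variables. By induction, all these averages extend continuously from either side to distinct real points $x_k$.

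In each variable, subtract the value at $x_k+i\eta$ from the value at $x_k-i\eta$, divide by $2\pi i$, and let $\eta\to0$. The rational functions have no jump, so only the full product survives on the left. By (16) it tends to the joint density of $n$ distinct levels. To justify this limit, integrate against a compactly supported test function. The result is dominated by a constant times $\prod_k|{\rm Im}\,G(c_k)|$, for any fixed $c$, and this product is integrable.

On the right, only the $l$th column jumps in $b_l$. Since $E=|E|e^{-i\pi N}$, its jump has diagonal entry $N'(x_l)$ and off-diagonal entries
$$\frac{|E(x_k)|}{|E(x_l)|}\,\frac{\sin\pi[N(x_k)-N(x_l)]}{\pi(x_k-x_l)} .$$
The moduli cancel from the determinant, which proves (9).

For the converse, let $E$ first be a polynomial of degree $M$. Take the ensemble (4) and $\xi(z)=\prod_j(z-x_j)$. Then
$$\tilde K(a,b)={\rm const}\int_{\mathbb R^M}\Delta(a,x)\,\overline{\Delta(b,x)}\,\prod_j\frac{dx_j}{|F(x_j)|^2}.$$
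Expand both Vandermonde determinants in polynomials orthonormal for the weight $|F|^{-2}$. The integral becomes a constant times the $n\times n$ determinant of the reproducing kernel for polynomials of degree less than $M+n$. These polynomials make up $F\cdot(H^2\ominus\Theta H^2)$, so the kernel is (17). Evaluation at $a=b=c$ fixes the constant. Hence $\tilde K=\det k\preceq\det k_+$, which gives (7).

Every $E\in\mathcal P$ is a locally uniform limit of polynomials with zeros in the open lower half-plane [11, Sec. 7]. Normalize the corresponding determinants by $|\xi(i)|=1$. By (7) with $n=1$ and monotonicity, $\langle|\xi(a)|^2\rangle$ is locally bounded on $\mathbb C$, uniformly along the sequence. The laws of these entire functions are therefore tight. Any limit is a spectral determinant, and it obeys (7) for $E$ by Fatou's lemma. It has no pinned level because $E$ has no real zero. ∎

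We close with three points about these results.

1) Both theorems give criteria for convergence to Wigner–Dyson statistics. Take any sequence of spectra, which may be deterministic. View each from an origin chosen uniformly in an interval whose length tends to infinity. Suppose that
$$\limsup\,\langle e^{X(f)}\rangle\le\exp\Big(\int f\,dx+Q(f)\Big)$$
for each real $f\in C_c^\infty$. Then the sequence is tight, and every limit is stationary and obeys (3). So the sequence converges to the sine process. For the unfolded ordinates of the Riemann zeros, this one-sided estimate would imply convergence in distribution to the sine process.

At a fixed energy, suppose instead that the kernels $K$ are bounded, in the sense of (7), by kernels converging locally uniformly to (6) with $E=e^{-i\pi z}$. The tightness argument above and Hurwitz's theorem again give convergence to the sine process.

2) The Gaussian limit of (10) does occur. Let $u$ be a continuous random function on a compact interval, extended by zero. Given $u$ and a large parameter $g$, use the ensemble (4) in which $E$ has the zeros $j-u(j/g)-i\sqrt g$, for integers $|j|\le g^2$. Then $N'$ is a sum of Lorentzians of width $\sqrt g$.

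For $u=0$, Poisson summation gives $N'=1+O(g^{-3/2})$ at energies of order $g$. The displacements change $N(gx)$ by a Lorentzian average of $u$ of width $g^{-1/2}$, up to an error $O(g^{-1/2})$ for each fixed $u$. For distinct interior points $x,y$ and $s=g(x-y)$ we therefore have
$$\langle\cos2\pi[N(gx)-N(gy)]\rangle={\rm Re}\Big[e^{2\pi is}\big\langle e^{2\pi i[u(x)-u(y)]}\big\rangle\Big]+o(1).$$
Now let $\epsilon_\mu=ge_\mu$ with $\sum e_\mu^{-2}<\infty$. Take $u$ centered Gaussian, with increments of variance $(2\pi^2)^{-1}\sum_\mu\ln[1+(x-y)^2/e_\mu^2]$. The right side becomes $P(s)\cos2\pi s+o(1)$, with $P$ as in (1). For a general $u$, the characteristic function of its increment takes the place of the determinant $P$.

3) The theorems are limited to the unitary class, and their hypotheses involve times beyond the Heisenberg time. The example of Ref. [6] shows that some information about those times is needed. We have not verified the hypotheses for a disordered or classically chaotic Hamiltonian. We also do not know whether (3) with $\gamma=1$ forces (9) for an infinite spectrum that is not stationary.
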